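# Approximating the Left-Corner and Unit-Production Closures of a Sparse Stochastic Grammar in Size $N^{4/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Earley parsing sums over left recursion and unit-production cycles by consulting two precomputed closure matrices. For a grammar of size $N$ these can have on the order of $N^2$ entries, however sparse the grammar is. We study replacing each matrix by a *closure network*, an acyclic graph whose arcs stand for sets of derivation chains, and show the following. a) Every proper, consistent grammar without null productions or useless nonterminals has networks of size $N^{4/3+o(1)}$ that reproduce every entry of both matrices to relative error $\varepsilon$, provided $\log(1/\varepsilon)=N^{o(1)}$. The bound does not depend on the rule probabilities. b) The exponent $4/3$ is optimal for closure networks, even at $\varepsilon=1/2$. c) Closure networks with no error at all can require size $N^{3/2}/O(\log^2N)$. As a result of (a), after polynomial preprocessing, all prefix probabilities of any string of length $l$ can be computed to relative error $3l\varepsilon$ in $O(Nl^3+N^{4/3+o(1)}l^2)$ additions and multiplications of non-negative numbers. Unit cycles can also be removed from the grammar, approximately, within the same size bound. The lower bounds apply to networks that sum chains of the original grammar, not to arbitrary numerical methods.

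# 1 Introduction

Stochastic context-free grammars (SCFGs) used in practice are typically sparse: they contain a tiny fraction of the productions that could be written with their nonterminals. A main attraction of the probabilistic Earley parser of Stolcke (1995) is that it works with the productions actually present. There is one exception. Left recursion and cycles of unit productions give rise to infinite sums, and following Jelinek & Lafferty (1991) the parser looks these up in two matrices,

$$R_L=(I-P_L)^{-1},\qquad R_U=(I-P_U)^{-1}.$$

The matrices $P_L$ and $P_U$ are as sparse as the grammar, but their closures need not be. With $n$ mutually recursive nonterminals, each use of a closure takes $n^2$ operations, even if there are only $3n$ productions.

This cost is peculiar to sums of probabilities. A recognizer can merge the nonterminals on a unit cycle and find left corners by a linear-time search. A probabilistic parser cannot, since the members of a cycle reach the various exits with different probabilities. Later formulations of weighted Earley parsing (Opedal *et al.* 2023) confine the closure to strongly connected components, where it is still quadratic.

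We therefore ask: *how much of the closure does a sparse grammar really need?* A satisfactory replacement for the matrices should meet three requirements.

1. It should be accurate on every entry in the relative sense. An input may force the parser through an exponentially improbable chain of productions.
2. Its size should not depend on the rule probabilities. A cycle may have probability arbitrarily close to one.
3. Its numbers should remain total probabilities of sets of partial derivations. Then no subtraction occurs, and the parser's results are still sums over parses of the original grammar.

We call such a replacement a closure network, and determine the optimal worst-case exponent of its size. It is $4/3$, for any relative error $\varepsilon\le1/2$ with $\log(1/\varepsilon)=N^{o(1)}$. To our knowledge no subquadratic bound meeting the first two requirements without subtraction was known for general sparse grammars, or for general sparse Markov chains.

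The key to the construction is to give a nonterminal $Z$ an explicit table over the nonterminals that are *likely to lead to* $Z$, rather than over those that $Z$ is likely to lead to. These tables are small on average. They also prevent a chain from returning to $Z$ many times at the network's expense, even when the chain is conditioned on an improbable endpoint.

# 2 Overview

Section 3 reviews where the closures enter the parser. Section 4 defines closure networks and proves the upper bound (Theorem 1). Section 5 proves the lower bounds (Theorem 2) and depends only on the definitions in Section 4.1. Section 6 gives the consequences for parsing and for cycle removal. Section 7 relates the results to earlier work, and Section 8 concludes.

**Notation** Capital letters $X,Y,Z$ denote nonterminals, $S$ is the start symbol, and $\lambda,\mu,\nu$ are strings of symbols. The input is $x=x_0\ldots x_{l-1}$. The grammar has $n$ nonterminals and size $N$, the total number of symbols in its productions. Grammars are assumed to be proper and consistent, with no useless nonterminals and no null productions. Logarithms are to base 2. Time is measured in arithmetic operations.

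# 3 Closures in Earley Parsing

The entry $P_L(X,Y)$ is the total probability of the productions $X\to Y\lambda$, and $P_U(X,Y)$ is the probability of $X\to Y$. Both matrices are non-negative with row sums at most one. Under our assumptions both have spectral radius less than one (Stolcke 1994: Appendix A).

We restate Stolcke's computation so that each use of a closure is one matrix-vector product. All states below come from non-unit productions. Let $\gamma_i({}_kX\to\lambda.\mu)$ be the inner probability of a state in state set $i$ with start index $k$. Predicted states have $\gamma_k({}_kX\to.\nu)=P(X\to\nu)$, and scanning leaves $\gamma$ unchanged.

*Completion.* For $j=i-1,\ldots,0$, form the vectors

$$u_{j,i}(Y)=\sum_{Y\to\nu}\gamma_i({}_jY\to\nu.),\qquad v_{j,i}=R_U\,u_{j,i},\tag{1}$$

and for all states waiting in set $j$ accumulate

$$\gamma_i({}_kX\to\lambda Z.\mu)\mathrel{+}=\gamma_j({}_kX\to\lambda.Z\mu)\,v_{j,i}(Z).\tag{2}$$

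*Prediction.* Let $f_0$ be the indicator vector of $S$. Put

$$f_i(Z)=\sum_{k<i}\ \sum_{X\to\lambda Z\mu}\pi_k(X)\,\gamma_i({}_kX\to\lambda.Z\mu)\quad(i>0),\qquad \pi_i=f_i\,R_L\quad(i\ge0).\tag{3}$$

The forward probability of a state with left-hand side $X$ and start index $k$ is $\pi_k(X)\gamma$. The prefix probability of $x_0\ldots x_{i-1}$ is the sum of the forward probabilities of the scanned states in set $i$. The sentence probability is $v_{0,l}(S)$.

Apart from the closures, this takes $O(Nl^3)$ operations. The matrix $R_U$ is applied $O(l^2)$ times and $R_L$ is applied $O(l)$ times. With explicit matrices the total is $O(Nl^3+n^2l^2)$, and for a large sparse grammar the second term dominates.

# 4 Closure Networks

## 4.1 Chains and networks

From here on $P$ is any non-negative $n\times n$ matrix with row sums at most one and spectral radius less than one, and $R=(I-P)^{-1}$. We continue to call the indices nonterminals. Let $m\ge2$ be an upper bound on $n$ plus the number of non-zero entries of $P$. For $P_L$ and $P_U$ we can take $m=2N$.

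**Definition 1** A *chain* from $X$ to $Y$ of *length* $k\ge0$ is a sequence $X=X_0,\ldots,X_k=Y$ with every $P(X_{i-1},X_i)>0$. Its probability $P(C)$ is the product of these entries. Chains are concatenated by identifying the end of one with the beginning of the next.

Thus $R(X,Y)$ is the total probability of the chains from $X$ to $Y$. The *fraction* of these chains having some property means their total probability divided by $R(X,Y)$. Pairs with $R(X,Y)=0$ are ignored.

**Definition 2** A *closure network* for $P$ is a finite directed acyclic graph with the following structure.

a) Every node is labeled with a nonterminal. Each nonterminal labels a distinguished source, its *input*, and a distinguished sink, its *output*.

b) An arc from a node labeled $X$ to a node labeled $Y$ *carries* a set of chains from $X$ to $Y$, possibly infinite. Its *weight* is their total probability.

c) A *representation* of a chain $W$ is a path from an input to an output, together with a choice of one chain from each arc on the path, whose concatenation is $W$. The chosen chains are its *factors*. No chain may have more than one representation.

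The *size* of the network is its number of arcs. It has *loss* at most $\varepsilon$ if, for all $X,Y$, the fraction of chains from $X$ to $Y$ without a representation is at most $\varepsilon$.

Only the graph and its weights need to be stored. Let $\hat R(X,Y)$ be the sum, over paths from the input of $X$ to the output of $Y$, of the product of the weights. Loss at most $\varepsilon$ means that

$$(1-\varepsilon)R(X,Y)\le\hat R(X,Y)\le R(X,Y)\qquad\text{for all }X,Y.\tag{4}$$

A vector can be multiplied by $\hat R$, on either side, in one pass over the arcs. The explicit matrix $R$ is a network with loss zero and at most $n^2$ arcs.

**Theorem 1** Let $0<\varepsilon\le1/2$, and let $r$ be an integer with $1\le r\le\sqrt{\log m}$. Then $P$ has a closure network with loss at most $\varepsilon$ and size at most

$$m^{\frac43+\frac1{3r}}\,\bigl(c\log(m/\varepsilon)\bigr)^{2r},$$

where $c$ is an absolute constant. It can be found by a randomized algorithm in an expected number of operations polynomial in $m$.

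If $\log(1/\varepsilon)=m^{o(1)}$, we can take $r=\lfloor\sqrt{\log m/\log\log(m/\varepsilon)}\rfloor$. The size is then

$$m^{4/3}\,2^{O(\sqrt{\log m\,\log\log(m/\varepsilon)})}=m^{4/3+o(1)}.$$

The proof occupies the rest of this section. It makes repeated use of one elementary fact. A set of chains is *prefix-free* if no member is a proper initial segment of another.

**Lemma 1** Let $\Pi$ be a prefix-free set of chains from $X$, and write $|C\rangle$ for the last nonterminal of $C$. Then

a) $\sum_{C\in\Pi}P(C)\le1$;

b) $\sum_{C\in\Pi}P(C)\,R(|C\rangle,Y)\le R(X,Y)$ for every $Y$.

*Proof.* Consider the random walk from $X$ that follows $P$ and stops with the probability missing from the current row. The events that it begins with $C$, for $C\in\Pi$, are disjoint, which gives (a). The left side of (b) sums the probabilities of distinct chains from $X$ to $Y$.

## 4.2 An example

Consider the productions

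$$X\to Y\quad[1-\eta],\qquad Y\to X\quad[1-\eta].$$

Typical chains have length about $1/\eta$. The series $I+P+P^2+\cdots$ therefore cannot be cut off at any point that depends only on the size of the grammar.

On the other hand, take $X_i\to X_{i+1}\ [1/2]$ for $1\le i<n$. The entry $R(X_1,X_n)$ is $2^{-(n-1)}$, and an approximation with small absolute error may replace it by zero. A sentence that can only be derived through this chain would then be rejected.

Each example is easy by itself. The difficulty is that an improbable chain may pass through many nearly closed cycles, and these may be nested and may overlap.

A random set $T$ of about $m^{2/3}$ nonterminals takes care of part of the problem. We can afford to tabulate $R$ on $T\times T$, and a chain usually meets $T$ within about $m^{1/3}$ *distinct* nonterminals of either end. It remains to follow the two ends, which may have any length, at a cost of about $m$ arcs per distinct nonterminal.

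## 4.3 Levels, basins and jumps

Put $\rho=m^{1/(3r)}$. Let $T_0$ be the set of all nonterminals. For $0\le j<r$, form $T_{j+1}$ by retaining each member of $T_j$ independently with probability $1/\rho$.

**Definition 3** The following are relative to the sets $T_j$.

a) A chain is *$j$-open* if none of its positions, except possibly the last, holds a member of $T_j$. The *$j$-head* of a chain is its longest $j$-open initial segment. It extends to the first member of $T_j$, or to the end if there is none.

b) A *hub of level $j$* is a member $Z$ of $T_j\setminus T_{j+1}$, where $j<r$. For such a hub, $h(X,Z)$ is the total probability of the chains from $X$ to $Z$ that avoid $T_{j+1}$ and meet $Z$ only at their end.

c) The *basin* of $Z$ is $B(Z)=\{X: h(X,Z)\ge1/2\}$. It contains $Z$ and is disjoint from $T_{j+1}$.

d) A *jump* from $Z$ is a chain from $Z$ whose last nonterminal lies outside $B(Z)$ and whose other nonterminals lie inside. A *stay* from $Z$ is a chain from $Z$ of positive length that lies entirely inside $B(Z)$.

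**Lemma 2** A chain is $(j+1)$-open if and only if it has the form

$$C_0\,J_1\,C_1\cdots J_q\,C_q\qquad\text{or}\qquad C_0\,J_1\,C_1\cdots J_q\,C_q\,\sigma,\tag{5}$$

where $q\ge0$, each $C_i$ is $j$-open, each $J_i$ is a jump from a hub of level $j$, and $\sigma$ is a stay from such a hub. This factorization is unique.

*Proof.* In (5), a non-final position is either non-final in some $C_i$, and so outside $T_j$, or lies in a basin of level $j$. In both cases it is outside $T_{j+1}$.

Conversely, read a $(j+1)$-open chain from the left. The factor $C_0$ is $j$-open and either exhausts the chain or ends in $T_j$, so it must be the $j$-head. If anything remains, $C_0$ ends in a hub $Z$ of level $j$. If the remainder never leaves $B(Z)$, it must be $\sigma$. Otherwise $J_1$ must extend to its first position outside $B(Z)$. Repeating this on what is left produces (5), with every choice forced.

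A single basin can be large, but the basins of one level are small in total. Let $\deg X$ be the number of non-zero entries in row $X$, and put

$$\beta_j=\sum_{Z\in T_j\setminus T_{j+1}}\ \sum_{X\in B(Z)}(1+\deg X).$$

**Lemma 3** Over the random choice of the levels, $E[\beta_j]\le2\rho m$.

*Proof.* A nonterminal $X$ belongs to at most $2\sum_Zh(X,Z)$ basins of level $j$, where $Z$ ranges over the hubs of that level. This sum is the expected number of distinct members of $T_j$ that the random walk from $X$ visits before it reaches $T_{j+1}$.

Fix the walk and $T_j$, and list the members of $T_j$ in order of first visit. Each enters $T_{j+1}$ independently with probability $1/\rho$. The expected number preceding the first that does is at most $\rho$. Now multiply by $1+\deg X$ and sum over $X$.

## 4.4 Building the network

Let $b$ be a positive integer, to be chosen later, and put

$$D=\lceil\rho b\rceil,\qquad K=Db.$$

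We build closure networks $\mathcal N_0,\ldots,\mathcal N_r$ such that $\mathcal N_j$ represents only $j$-open chains. An *identity arc* joins two nodes with the same label and carries just the chain of length zero. The network $\mathcal N_0$ has one identity arc from each input to the corresponding output.

*From level $j$ to level $j+1$.* Take $K+1$ copies of $\mathcal N_j$, numbered $0,\ldots,K$. The inputs of $\mathcal N_{j+1}$ are those of copy 0, and its outputs are new nodes. Add the following arcs, omitting any that would carry the empty set.

- For each $i<K$, each hub $Z$ of level $j$ and each $Y$: an arc from output $Z$ of copy $i$ to input $Y$ of copy $i+1$, carrying all jumps from $Z$ to $Y$.
- For each $i\le K$, each such hub $Z$ and each $Y$: an arc from output $Z$ of copy $i$ to the new output $Y$, carrying all stays from $Z$ to $Y$.
- For each $i\le K$ and each $Y$: an identity arc from output $Y$ of copy $i$ to the new output $Y$.

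By Lemma 2 and induction, $\mathcal N_{j+1}$ represents precisely the chains (5) in which $q\le K$ and every $C_i$ is represented by $\mathcal N_j$. It represents each of them once.

A stay from $Z$ ends in $B(Z)$, and a jump ends in a successor of a member of $B(Z)$. The sizes $s_j$ of the networks therefore satisfy

$$s_0=n,\qquad s_{j+1}\le(K+1)(s_j+n+\beta_j).\tag{6}$$

## 4.5 Coping with repeated visits

We must show that $K$ jumps are nearly always enough, whatever the endpoints of the chain.

**Lemma 4** Let $Z$ be a hub of level $j$. For all $X,Y$, the fraction of chains from $X$ to $Y$ whose $(j+1)$-head contains more than $b$ jumps from $Z$ in its factorization (5) is at most $2^{-b}$.

*Proof.* Call a chain a *round* if it consists of a jump from $Z$ followed by a chain to $Z$ that avoids $T_{j+1}$ and meets $Z$ only at its end. The jumps from $Z$ form a prefix-free set, and they end outside $B(Z)$. By Lemma 1(a), all rounds together have probability

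$$\sum_JP(J)\,h(|J\rangle,Z)\le\tfrac12.$$

Suppose that the head of $W$ has jumps from $Z$ at positions $p_1<\cdots<p_{b+1}$. Then $W$ avoids $T_{j+1}$ up to $p_{b+1}$. After any visit to $Z$ at or before $p_i$, with $i\le b$, it leaves $B(Z)$ and returns to $Z$ no later than $p_{i+1}$. Hence $W$ consists of a chain $C$ ending at the first visit to $Z$, then $b$ rounds, then some chain from $Z$ to $Y$.

The possible chains $C$ form a prefix-free set. By Lemma 1(b), the total probability of all such $W$ is at most

$$\sum_CP(C)\cdot2^{-b}\cdot R(Z,Y)\le2^{-b}R(X,Y).$$

*Rationale.* Conditioning on a remote endpoint $Y$ can make improbable transitions typical. But a round ends where it began, so it contributes the same factor for every $Y$. This is why basins can be chosen without regard to the endpoint.

It remains to limit the number of different hubs. Let $a_j(X,Y)$ be the fraction of chains from $X$ to $Y$ that contain at least $D$ distinct members of $T_j$, the first $D$ of which all lie outside $T_{j+1}$. For each fixed chain, this happens with probability at most $(1-1/\rho)^D\le e^{-b}$ over the choice of the levels. Averaging over chains gives

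$$E[a_j(X,Y)]\le e^{-b}.\tag{7}$$

Let $e_j$ be the maximum, over $X$ and $Y$, of the fraction of chains from $X$ to $Y$ whose $j$-head is not represented by $\mathcal N_j$. Clearly $e_0=0$.

**Lemma 5** For every choice of the levels,

$$e_{j+1}\le(K+1)\,e_j+n2^{-b}+\max_{X,Y}a_j(X,Y).$$

*Proof.* Let $W$ be a chain from $X$ to $Y$, and factor its $(j+1)$-head as in (5). If $q>K=Db$, then either one hub starts more than $b$ jumps, or more than $D$ different hubs start jumps. By Lemma 4 the first case accounts for a fraction of at most $n2^{-b}$. The second accounts for at most $a_j(X,Y)$.

If $q\le K$ and the head is not represented, then some $C_i$ with $i\le K$ is not represented by $\mathcal N_j$. Fix $i$. Let $\Pi_i$ be the set of chains from $X$ of the form $C_0J_1\cdots C_{i-1}J_i$; for $i=0$ it contains just the chain of length zero. This set is prefix-free, because reading from the left determines where each factor ends.

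Write $W=CW'$ with $C\in\Pi_i$. The factor $C_i$ is $j$-open and ends either in $T_j$ or at the end of $W$, so it is the $j$-head of $W'$. By Lemma 1(b), the chains that fail at $C_i$ have total probability at most

$$\sum_{C\in\Pi_i}P(C)\,e_j\,R(|C\rangle,Y)\le e_jR(X,Y).$$

Summing over $i$ completes the proof.

## 4.6 Joining the two ends

The end of a chain is treated by reversing it. Put $y(Y)=\sum_XR(X,Y)$, and define

$$P^*(Y,X)=\frac{y(X)\,P(X,Y)}{y(Y)}.$$

Since $y=\mathbf 1+yP$, the rows of $P^*$ sum to less than one. Reversing a chain from $X$ to $Y$ gives a chain of $P^*$ whose probability is $y(X)/y(Y)$ times the original. So reversal preserves fractions, and all the preceding lemmas apply to $P^*$ with the same sets $T_j$.

Build the level-$r$ network for $P^*$. Reverse its arcs and the chains they carry, and compute its weights from $P$. Call the result $\mathcal N^*$, with its former outputs as inputs and vice versa.

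Write $T=T_r$. The final network $\mathcal N$ consists of $\mathcal N_r$, which supplies the inputs, of $\mathcal N^*$, which supplies the outputs, and of the following arcs.

- For $Z,Z'\in T$: an arc from output $Z$ of $\mathcal N_r$ to input $Z'$ of $\mathcal N^*$, carrying *all* chains from $Z$ to $Z'$.
- For $Y\notin T$: an identity arc from output $Y$ of $\mathcal N_r$ to output $Y$ of $\mathcal N^*$.

A chain that avoids $T$ can only be represented through an arc of the second kind. A chain that meets $T$ can only be represented through an arc of the first kind, by cutting it at its first and last members of $T$. So no chain is represented twice.

A chain is lost only if its $r$-head is not represented, or if the same is true of its reversal. Marking the quantities for $P^*$ with a star, we have

$$\text{loss}\le e_r+e_r^*,\qquad\text{size}\le s_r+s_r^*+|T|^2+n.\tag{8}$$

## 4.7 Complexity issues

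*Proof of Theorem 1.* We have $E|T|=n\rho^{-r}\le m^{2/3}$. By Lemma 3, inequality (7) and Markov's inequality, each of the following fails with probability at most $1/8$:

$$|T|\le8m^{2/3},\qquad\sum_{j<r}(\beta_j+\beta_j^*)\le32r\rho m,\qquad\sum_{j<r}\sum_{X,Y}\bigl(a_j+a_j^*\bigr)(X,Y)\le16rm^2e^{-b}.$$

Suppose that all three hold. Since $K+1\le3\rho b^2$, we have $(K+1)^r\le m^{1/3}(3b^2)^r$. Lemma 5 and (8) give

$$\text{loss}\le2(K+1)^r\cdot17rm^22^{-b}\le34r\,m^{7/3}(3b^2)^r\,2^{-b}.$$

Let $\Lambda=\log(m/\varepsilon)\ge2$ and $b=\lceil c_0\Lambda\rceil$. Since $r\le\sqrt\Lambda$, the logarithm of $34r\,m^{7/3}(3b^2)^r/\varepsilon$ is $O(\Lambda\log c_0)$. For a sufficiently large absolute constant $c_0$ it is less than $b$, and so the loss is at most $\varepsilon$.

Unrolling (6) gives

$$s_r\le(K+1)^r\Bigl((r+1)n+\sum_{j<r}\beta_j\Bigr)=O\bigl(r\rho\,m^{4/3}(3b^2)^r\bigr),$$

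and likewise for $s_r^*$. Also $|T|^2\le64m^{4/3}$. The size bound follows from (8), on absorbing $r\le2^r$ into the constant $c$.

For the algorithm, return the explicit matrix if the stated bound exceeds $n^2$. Otherwise draw the levels and compute the basins by solving linear systems for $h$. The weights of the stays from $Z$ come from the closure of $P$ restricted to $B(Z)$, and one further multiplication by $P$ gives the weights of the jumps. Check the size, then build the network and check (4). Each attempt takes polynomially many operations and succeeds with probability at least $5/8$, q.e.d.

# 5 Lower Bounds

## 5.1 A shift-register grammar

Let $n=2^g$ and $L=4\lceil(ng^2)^{1/3}\rceil$. The grammar has a nonterminal $X_w$ and a terminal $a_w$ for each $w=w_1\ldots w_g\in\{0,1\}^g$. Its productions are

$$\begin{aligned}
X_w&\to X_{w_2\ldots w_g0}&&[(1-1/L)/2]\\
X_w&\to X_{w_2\ldots w_g1}&&[(1-1/L)/2]\\
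X_w&\to a_w&&[1/L].
\end{aligned}$$

Any nonterminal can serve as the start symbol. The grammar has size $6n$ and satisfies the assumptions of Section 2. Let $P=P_U=P_L$.

**Theorem 2** For this grammar and all sufficiently large $g$:

a) every closure network with loss at most $1/2$ has size $\Omega(n^{4/3}/\log^{4/3}n)$;

b) every closure network with loss zero has size greater than $n^{3/2}/(256\log^2n)$.

All chains of a given length $\ell$ have the same probability. Let $Y_0,\ldots,Y_\ell$ be one of them, chosen uniformly. It arises by sliding a window of width $g$ over $g+\ell$ random bits. Hence each $Y_j$ is uniform, and

$$Y_j\text{ is independent of }(Y_0,\ldots,Y_i)\text{ whenever }j\ge i+g.\tag{9}$$

Fix a network with at most $A$ arcs. Call a factor *long* if its length is at least $2g$, and *short* otherwise. We will see that short factors require a deep network, while long factors require many different arcs.

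## 5.2 Short factors

**Lemma 6** Let $M=\lfloor\ell/(3g)\rfloor$ and $Q=512gA/n+1$, and suppose that $n\ge128g$. The probability that $Y_0,\ldots,Y_\ell$ has a representation with only short factors is at most $2^{Q-5M}$.

*Proof.* At most $2A$ nodes lie on arcs. Sort them topologically and divide the list into consecutive groups of at most $\lfloor n/(128g)\rfloor$ nodes. No more than $Q$ groups are needed.

For $0\le t<M$, let window $t$ consist of the $2g$ positions starting at $3tg$. A representation with only short factors has a factor boundary in every window. So each window contains the label of a node on the representing path, and these nodes occur in topological order. Their groups form a non-decreasing sequence of length $M$. There are at most $2^{M+Q}$ such sequences.

Fix one sequence. By (9), given all earlier windows, the probability that window $t$ contains a label from its assigned group is at most

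$$2g\cdot\frac1{128g}=2^{-6}.$$

Multiplying over the windows and summing over the sequences gives $2^{M+Q}2^{-6M}$.

## 5.3 Networks with constant loss

*Proof of Theorem 2(a).* The chains of length $\ell$, over all endpoints, have total probability $n(1-1/L)^\ell$, and all chains together have total probability $nL$. Lengths below $L/4$ contribute at most $1/4$ of the total. Lengths of $3L$ or more contribute at most $e^{-3}<1/20$.

At least half of the total is represented. So for some $\ell$ with $L/4\le\ell<3L$, a uniformly chosen chain of length $\ell$ is represented with probability at least $1/5$.

A long factor from position $i$ to position $j$ requires an arc whose ends are labeled $Y_i$ and $Y_j$. By (9), such an arc exists with probability at most $A/n^2$. There are at most $9L^2/2$ pairs of positions.

If $A>n^2/(45L^2)$, the claim follows from the value of $L$. Otherwise a long factor is possible with probability at most $1/10$. Then a representation with only short factors exists with probability at least $1/10$, and Lemma 6 gives

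$$\frac{512gA}n+1\ \ge\ 5M-4\ \ge\ \frac{5L}{12g}-9.$$

Thus $A=\Omega(nL/g^2)=\Omega(n^{4/3}/g^{4/3})$, q.e.d.

## 5.4 Networks without loss

A network with loss zero must also represent the rare chains that avoid all its long factors.

*Proof of Theorem 2(b).* Suppose that the size is at most $A=n^{3/2}/(256g^2)$, and take $\ell=\lfloor4\sqrt n\rfloor-1$.

Say that $X$ *points to* $Y$ if some arc leads from a node labeled $X$ to a node labeled $Y$. Call $X$ *heavy* if it points to more than $8gA/n$ nonterminals. At most $n/(8g)$ nonterminals are heavy.

Divide the positions $0,\ldots,\ell$ into consecutive blocks of $g$, the last possibly shorter. There are at most $3M+3$ blocks. A nonterminal is *forbidden in block $t$* if it is heavy, or if it is pointed to by a non-heavy nonterminal occurring in a block numbered $t-2$ or lower. The number of forbidden nonterminals is at most

$$\frac n{8g}+4\sqrt n\cdot\frac{8gA}n=\frac n{4g}.$$

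Let $F_t$ be the event that block $t$ contains a nonterminal forbidden in it. By (9), $F_t$ has probability at most $1/4$ given the blocks up to $t-2$.

Let $H_t$ be the event that no $F_s$ with $s\le t$ occurs. It is determined by the blocks up to $t$. By induction on $t$,

$$\Pr(F_t\mid H_{t-1})\le\frac{\Pr(F_t\mid H_{t-2})}{1-\Pr(F_{t-1}\mid H_{t-2})}\le\frac{1/4}{1/2}=\frac12.$$

So with probability at least $2^{-3M-3}$ no $F_t$ occurs. Such a chain contains no heavy nonterminal. Its representation cannot have a long factor, since the ends of a long factor lie at least two blocks apart.

Every chain is represented, so Lemma 6 gives $2^{-3M-3}\le2^{Q-5M}$, that is, $Q\ge2M-3$. But $Q=2\sqrt n/g+1$, while $2M=\frac83\sqrt n/g-O(1)$. This is a contradiction for large $g$, q.e.d.

# 6 Extensions

In this section $A$ bounds the sizes of networks with loss at most $\varepsilon$ for $P_L$ and $P_U$. By Theorem 1 we can take $A=N^{4/3+o(1)}$ whenever $\log(1/\varepsilon)=N^{o(1)}$.

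## 6.1 Prefix probabilities

**Corollary 1** Replace $R_U$ in (1) and $R_L$ in (3) by these networks. On every input of length $l$, the parser computes all prefix probabilities and the sentence probability, each between $(1-\varepsilon)^{3l}$ and $1$ times its true value. It works from left to right and uses $O(Nl^3+Al^2)$ additions and multiplications of non-negative numbers. If the grammar has no unit cycles, this can be reduced to $O(Nl^3+Al)$.

*Proof.* The operation count follows from Section 3. Without unit cycles, $R_U$ can be applied exactly in $O(N)$ operations by back substitution.

Every quantity in (1)–(3) is a polynomial with non-negative coefficients in the entries of $R_L$ and $R_U$. We bound the degrees. A non-unit production either has a single terminal on its right or has at least two symbols there. By induction on $i-j$, therefore, $u_{j,i}$ has degree at most $2(i-j)-2$ and $v_{j,i}$ has degree at most $2(i-j)-1$. A state spanning positions $k$ to $i$ has an inner probability of degree at most $2(i-k)$.

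Induction on $i$ in (3) now shows that $\pi_i$ has degree at most $3i+1$. The prefix probability at position $i$ has degree at most $3i$. Applying (4) to each factor of each monomial gives the claim.

The guarantee holds for every input, however improbable. In particular, no grammatical sentence receives probability zero. The networks do not depend on the input, and for relative error $\delta$ on strings up to length $l$ it suffices to take $\varepsilon=\delta/(3l)$.

## 6.2 Removing unit cycles

**Corollary 2** There is a weighted grammar of size $O(N+A)$, with non-negative weights and no unit cycles, that gives every sentence $x$ a weight between $(1-\varepsilon)^{2|x|-1}P(x)$ and $P(x)$.

*Proof.* Use the nodes of the network for $P_U$ as nonterminals, identifying each original nonterminal with its input node. Make each arc a unit production with the weight of the arc. Give the output node of $Y$ the non-unit productions of $Y$.

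The weight of $x$ is then $v_{0,|x|}(S)$, computed with $\hat R$ in place of $R_U$. The degree bound in the preceding proof applies.

The standard renormalization of weighted grammars (Abney *et al.* 1999; Chi 1999) turns this into a consistent SCFG of no larger size. It divides all sentence weights by their sum, which lies between $1-2\varepsilon\bar l$ and $1$ if the mean sentence length $\bar l$ is finite.

The same construction applies to cycles of non-emitting transitions in a hidden Markov model, with $P$ the matrix of those transitions.

# 7 Discussion

## 7.1 Relation to elimination methods

Closure networks without loss are a graph form of the *path sequences* of Tarjan (1981), which describe Gaussian elimination and related methods for summing over all paths in a graph. Elimination gives subquadratic size on graphs with small separators, but produces quadratic fill on most sparse graphs (Lipton *et al.* 1979). The usual removal of empty transitions from weighted automata (Mohri 2002) is also quadratic in the worst case.

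Theorem 1 needs no separator structure. Theorem 2(b) shows that no exact method of this kind, based on elimination or otherwise, can match it in the worst case.

Recent work on prefix probabilities has improved other parts of the computation. Nowak & Cotterell (2023) refactor the Jelinek–Lafferty recurrences, Opedal *et al.* (2023) refactor Earley's deduction rules, and Pasti *et al.* (2026) reduce prefix parsing to ordinary parsing by a grammar transformation. Our construction concerns only the closure and can be used wherever one is applied to a non-negative vector.

## 7.2 Relation to linear system solvers

Applying $R$ amounts to solving a sparse linear system. Block Krylov methods (Eberly *et al.* 2007) give an exact factorization of the inverse of a matrix with $O(n)$ entries that can be applied in about $n^{3/2}$ field operations. They depend on cancellation.

Directed Laplacian solvers (Cohen *et al.* 2017) take almost linear time, but bound the error in a norm. An exponentially small entry then calls for correspondingly high precision.

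Entrywise guarantees have been studied by Ghadiri *et al.* (2025), and Farfan *et al.* (2025) obtain almost linear time for symmetric systems with entries of bounded bit length. These solvers need no preprocessing, whereas we allow polynomial preprocessing. In return we obtain a fixed subtraction-free computation, for unsymmetric matrices with entries of arbitrary magnitude.

## 7.3 Other related work

Sampling a set that meets long paths, and tabulating all pairs within it, goes back to Ullman & Yannakakis (1991). For *most probable* chains, which need not repeat a nonterminal, that idea already yields the exponent $4/3$. What is new in Theorem 1 is that the same exponent can be reached for sums, where chains have unbounded length.

Replacing part of a random walk by a precomputed exit from a region is the shortcutting technique of Kelner & Mądry (2009) and Schild (2018), developed for sampling spanning trees of undirected graphs. Our jumps are shortcuts in this sense. The choice of regions by return probability, and the analysis for every endpoint at once, are what we add.

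Assadi *et al.* (2025) cover the approximate shortest paths of a directed graph by acyclic graphs. Such guarantees do not give (4), since a relative error in a distance corresponds to raising a probability to a power.

Lemma 6 is in the spirit of Eppstein's (2023) lower bounds for fixed orders of shortest-path relaxation, which also test a schedule against a random path. The induction in Section 5.4 is the one used to prove the Lovász local lemma.

## 7.4 Limits of the results

Theorem 2 uses the requirement that arcs carry chains. The closure of the shift-register grammar is numerically simple, because $P^g$ has rank one. We have no superlinear lower bound for acyclic weighted graphs that are only required to satisfy (4).

For closure networks without loss, the optimal exponent lies between $3/2$ and $2$, and we have not determined it.

Finally, the results are asymptotic. The logarithmic factors in Theorem 1 are large, and we make no claim that the construction as given outperforms explicit matrices on grammars of present-day size.

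# 8 Conclusions

The closure matrices make probabilistic Earley parsing quadratic in the size of a sparse grammar. This dependence can be avoided at a very small cost in accuracy. For $\log(1/\varepsilon)=N^{o(1)}$, an acyclic network of size $N^{4/3+o(1)}$ retains all but an $\varepsilon$ fraction of the probability between every pair of nonterminals, whatever the rule probabilities. Among networks that sum chains of the original grammar this exponent is the best possible, and retaining every chain requires a strictly larger one.
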